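# Volume lower bounds for error constants of centered extended vertical linear complementarity problems, attained by Dashnic–Zusmanovich and Dashnic–Zusmanovich-B matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $i$th row hull of an extended vertical linear complementarity problem is the convex hull of the $i$th rows of its blocks. We ask how small the infinity-norm error constant can be when these hulls have prescribed positive volumes. For hulls symmetric about the rows of a positive diagonal matrix, we find the exact minimum in every dimension. If moreover the diagonals are unit, and one volume and the product of the others are fixed, the minimizing hulls are unique and generate Dashnic–Zusmanovich (*DZ*) matrices. We also minimize the constant that is uniform over nonnegative row shifts, which is the quantity bounded by B-type estimates. Here symmetry is replaced by a centroid condition on the hulls projected along the all-ones vector. For order at least three and hulls centered at the identity, the corresponding minimum is attained by Dashnic–Zusmanovich-B (*DZ-B*) matrices.

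MSC: 15A45; 52A40; 65G50; 90C33

Keywords: Dashnic–Zusmanovich matrices; Dashnic–Zusmanovich-B matrices; Error bound; Extended vertical linear complementarity problem; Steiner symmetrization

## 1 Introduction

Let $M=(M_0,\dots,M_k)$ and $q=(q_0,\dots,q_k)$, where $M_l\in\mathbb R^{n\times n}$ and $q_l\in\mathbb R^n$. The extended vertical linear complementarity problem EVLCP$(M,q)$ is the equation

$$r(x):=\min(M_0x+q_0,\dots,M_kx+q_k)=0,$$

with the minimum taken in each component. It has a unique solution $x^*$ for every $q$ exactly when $M$ has the row W-property [1]. Extending work of Chen and Xiang [2], Zhang, Chen and Xiu [3] proved that in this case

$$\|x-x^*\|_\infty\le\alpha_\infty(M)\,\|r(x)\|_\infty, \tag{1}$$

where $\alpha_\infty(M)$ is defined through row rearrangements. They also estimated this constant for strictly diagonally dominant (SDD) blocks. Wu and Wang [4] gave a formulation without rearrangements. Zhao and Sun [5] proposed estimates for *DZ* blocks, in which one row may fail to be dominant, and for *DZ-B* blocks. For the latter they used a splitting argument of García-Esnaola and Peña [6], which costs a factor $n-1$. They suggested continuing with other classes of matrices.

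We study how much another class could gain. The constant $\alpha_\infty(M)$ depends only on the row hulls of $M$, and the volumes of the hulls measure how much the blocks differ. Could a different structure allow equally large hulls with a smaller constant? In two settings the answer is no, and the optimal structures are the two considered in [5].

* For hulls symmetric about the rows of a positive diagonal matrix, Theorem 2 gives the least error constant for prescribed positive volumes. With unit diagonals and one distinguished row, the minimum is attained only by *DZ* blocks (Theorem 3).
* The splitting argument bounds a constant $\alpha^+(M)$ that is uniform over nonnegative row shifts. Theorem 4 minimizes it under a centroid condition, without symmetry. For $n\ge3$, center $I$ and one distinguished row, the minimum is attained by *DZ-B* blocks (Theorem 5). The factor $n-1$ appears in the lower bound.

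The closest optimality results known to us are those of Varga [8] and Camion and Hoffman [9]. They show that scaled dominance, up to a permutation, is forced when the argument of every entry is free. Rump [10] and T. Zhang [11] estimate the distance to singularity under entrywise perturbations. Our hulls need not be boxes or be invariant under sign changes of single entries. We know of no earlier lower bound for EVLCP error constants in terms of their volumes.

Several tools are borrowed. Simultaneous Steiner symmetrization of the arguments of a determinant goes back to Busemann [12]. Proposition 2 is a familiar argument for nonnegative matrices with independently chosen rows; compare [13]. Proposition 3 is a quantitative relative of the corner-region lemmas of Karasev et al. [14] and of the geometry of hidden Minkowski matrices [15].

Section 2 collects notation and known facts. Sections 3 and 4 contain the lower bounds attained by *DZ* and *DZ-B* matrices, each followed by examples. Section 5 concludes.

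## 2 Preliminaries

Let $n\ge2$, $m=n-1$ and $N=\{1,\dots,n\}$. Write $e_i$ for the coordinate vectors, $e$ for their sum, and $U$ for the unit ball of the $1$-norm. Rows of matrices are identified with vectors.

A *row family* $\mathcal P=P_1\times\dots\times P_n$ is the set of matrices whose $i$th row lies in $P_i$ for each $i$, where the $P_i$ are nonempty, compact and convex. It is *regular* if all its members are nonsingular, and then we put

$$\alpha_\infty(\mathcal P)=\max_{A\in\mathcal P}\|A^{-1}\|_\infty .$$

Thus $1/\alpha_\infty(\mathcal P)$ is the infinity-norm distance from $\mathcal P$ to the singular matrices. The row family $[M]$ has as factors the *row hulls*

$$P_i=\operatorname{conv}\{(M_0)_{i\cdot},\dots,(M_k)_{i\cdot}\}.$$

The row W-property is equivalent to regularity of $[M]$ [4, Lemma 3.4]. In [3], $\alpha_\infty(M)$ is the maximum of $\|A^{-1}\|_\infty$ over those $A\in[M]$ in which each row mixes at most two blocks. The following lemma uses the standard vertex argument; compare [7, Proposition 2.3].

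**Lemma 1** *If $M$ has the row W-property, then $\alpha_\infty(M)=\alpha_\infty([M])$, and no smaller constant satisfies (1) for all $x$ and $q$.*

*Proof* Let $A_0,A_1\in[M]$ differ in one row. Along the segment joining them, the adjugate and determinant are affine, and the determinant keeps its sign. Every inverse on the segment is therefore a convex combination of $A_0^{-1}$ and $A_1^{-1}$. Hence the maximum over $[M]$ is attained at a matrix $R$ that takes each row from a single block.

Put $(q_l)_i=0$ if block $l$ supplies row $i$ of $R$, and $(q_l)_i=1$ otherwise. Then $x^*=0$ and $r(x)=Rx$ near $0$. □

Set $r_i(A)=\sum_{j\ne i}|a_{ij}|$, and $s_j(A)=|a_{jj}|-r_j(A)+|a_{j1}|$ for $j\ne1$. We always take the distinguished index to be $1$.

**Definition 1** ([16]) $A$ is a *DZ* matrix with index $1$ if $|a_{11}|s_j(A)>r_1(A)|a_{j1}|$ for all $j\ne1$.

**Theorem 1** ([17]; see [5, Theorem 5]) *Such a matrix satisfies*

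$$\|A^{-1}\|_\infty\le\max_{j\ne1}\frac{\max\{|a_{11}|+|a_{j1}|,\ s_j(A)+r_1(A)\}}{|a_{11}|s_j(A)-r_1(A)|a_{j1}|}. \tag{2}$$

**Definition 2** ([18]) Write $A=B^++r^+e^T$, where $r_i^+=\max\{0,a_{ij}:j\ne i\}$. Then $A$ is a *DZ-B* matrix if $B^+$ is a *DZ* matrix.

For $\omega>0$, let $\mathcal D(\omega)$ consist of the matrices $A$ with positive diagonal such that $A\operatorname{diag}(\omega,1,\dots,1)$ is SDD. For $A,B\in\mathcal D(\omega)$ and $j\ne1$,

$$a_{11}s_j(B)>a_{11}\omega|b_{j1}|\ge r_1(A)|b_{j1}|.$$

So the members of $\mathcal D(\omega)$ are *DZ* matrices, and any two satisfy the four compatibility inequalities of [5, Proposition 1]. We do not impose the additional sign condition of that proposition.

*Remark 1* The formulas in [5, Theorems 6 and 7] do not hold as printed, and we do not use them. For $0<t<1$, the blocks

$$M_0=\begin{bmatrix}1&-t\\0&1\end{bmatrix},\qquad M_1=M_0^T$$

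satisfy their hypotheses, and both formulas give $2(1+t)$. Taking row $1$ from $M_0$ and row $2$ from $M_1$ gives $\alpha_\infty(M)\ge1/(1-t)$.

Finally, the geometric mean of positive vectors satisfies

$$\mathrm{GM}(x+y)\ge \mathrm{GM}(x)+\mathrm{GM}(y), \tag{3}$$

with equality only if $x$ and $y$ are proportional.

## 3 A lower bound attained by Dashnic–Zusmanovich matrices

Fix $\Lambda=\operatorname{diag}(\lambda_i)$ with $\lambda_i>0$, and nonempty sets $N_i\subseteq N$ of sizes $d_i$. We consider row families with

$$P_i=\lambda_ie_i+L_i,\qquad L_i=-L_i\subset\mathbb R^{N_i}. \tag{4}$$

The sets $N_i$ allow any sparsity pattern. Define

$$\rho_i=\Big(\frac{d_i!}{2^{d_i}}\operatorname{vol}_{d_i}L_i\Big)^{1/d_i},\qquad \gamma_i(w)=\Big(\prod_{j\in N_i}w_j\Big)^{1/d_i}.$$

The *volume radius* $\rho_i$ is the radius of the $1$-norm ball in $\mathbb R^{N_i}$ with the same volume as $L_i$. If $w>0$ and $\lambda_iw_i\ge1$, the set

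$$C_i(w)=\Big\{y\in\mathbb R^{N_i}:\ \sum_j|y_j|w_j\le\lambda_iw_i-1\Big\}$$

has volume radius $(\lambda_iw_i-1)/\gamma_i(w)$.

Let $J_j=I-2e_je_j^T$. The Steiner symmetral of a compact convex set $L$ in direction $e_j$ is

$$S_jL=\{\tfrac12(y'+J_jy''):\ y',y''\in L,\ y'-y''\in\mathbb Re_j\}.$$

For $L\subset\mathbb R^{N_i}$ it is a compact convex subset of $\mathbb R^{N_i}$ with the same volume [19], and it equals $L$ if $j\notin N_i$. It is invariant under $J_j$. The operation preserves central symmetry. For $l\ne j$, it also preserves invariance under $J_l$ and the range of the $l$th coordinate.

We first show that symmetrization cannot increase the error constant.

**Proposition 1** *Let $\mathcal P$ be regular and satisfy (4). Obtain $\mathcal P'$ by replacing every $L_i$ with $S_jL_i$, for one fixed $j$. Then $\mathcal P'$ is regular and $\alpha_\infty(\mathcal P')\le\alpha_\infty(\mathcal P)$.*

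*Proof* The matrices $A+E$ with $A\in\mathcal P$ and $\|E\|_\infty<1/\alpha_\infty(\mathcal P)$ are nonsingular. They form a convex set containing $\Lambda$, so their determinants are positive.

Put $J=J_j$. A member of $\mathcal P'$ has the form $\Lambda+X$ with $X=(X'+X''J)/2$, where $X',X''\in\prod L_i$ agree outside column $j$. By linearity in that column,

$$2\det(\Lambda+X+E)=\det(\Lambda+X'+E)+\det(\Lambda+X''J+E).$$

Conjugation by $J$ turns the last term into $\det(\Lambda+JX''+JEJ)$. The matrix $JX''$ is $X''$ with row $j$ negated, so it belongs to $\prod L_i$. Also $\|JEJ\|_\infty=\|E\|_\infty$. Both terms are therefore positive whenever $\|E\|_\infty<1/\alpha_\infty(\mathcal P)$. Hence the distance from $\mathcal P'$ to the singular matrices is at least $1/\alpha_\infty(\mathcal P)$. □

**Proposition 2** *Let $\mathcal P$ be regular and satisfy (4), with every $L_i$ invariant under every $J_j$. Then some $u>0$ satisfies $\|u\|_\infty\le\alpha_\infty(\mathcal P)$ and $L_i\subseteq C_i(u)$ for all $i$.*

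*Proof* For $u\ge0$, the function

$$h_i(u)=\max_{y\in L_i}\langle y,u\rangle=\max_{y\in L_i}\sum_j|y_j|u_j$$

is monotone. Hence the sequence defined by $u^0=0$ and $\lambda_iu_i^{t+1}=1+h_i(u^t)$ is nondecreasing. In particular, $\lambda_iu_i^t\le1+h_i(u^t)$.

Choose $y^i\in L_i$ with $\langle y^i,u^t\rangle=-\min\{h_i(u^t),\lambda_iu_i^t\}$. The matrix $A\in\mathcal P$ with rows $\lambda_ie_i+y^i$ satisfies $0\le Au^t\le e$. Thus $\|u^t\|_\infty\le\alpha_\infty(\mathcal P)$. The limit $u$ satisfies $h_i(u)=\lambda_iu_i-1$, which gives the inclusions. □

**Theorem 2** *Let $\rho_1,\dots,\rho_n>0$, and consider the system*

$$\lambda_iw_i=1+\rho_i\gamma_i(w),\qquad i\in N. \tag{5}$$

(i) *If a regular family $\mathcal P$ satisfies (4) with these radii, then (5) has a unique positive solution, and $\alpha_\infty(\mathcal P)\ge\|w\|_\infty$.*

(ii) *If (5) has a positive solution, then $L_i=C_i(w)$ gives a regular family with these radii and error constant $\|w\|_\infty$. It is generated by $2\max_i d_i$ blocks.*

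(iii) *If the digraph with arcs $i\to j$, $j\in N_i$, is strongly connected, then no other family gives equality in* (i).

*Proof* (i) Apply $S_1,\dots,S_n$ in any order. The resulting sets $L_i^*$ have radii $\rho_i$ and are invariant under all $J_j$. Propositions 1 and 2 give $u>0$ with $\|u\|_\infty\le\alpha_\infty(\mathcal P)$ and $L_i^*\subseteq C_i(u)$. Comparing volumes,

$$\lambda_iu_i\ge1+\rho_i\gamma_i(u). \tag{6}$$

The iteration $w_i\leftarrow(1+\rho_i\gamma_i(w))/\lambda_i$, started at $0$, is thus nondecreasing and bounded by $u$. Its limit is a positive solution $w\le u$.

Suppose that $w'$ is another positive solution and that $t=\max_i w_i/w_i'>1$. Then $\lambda_iw_i\le1+t\rho_i\gamma_i(w')<t\lambda_iw_i'$ for all $i$, a contradiction. Exchanging $w$ and $w'$ proves uniqueness.

(ii) The radii are correct by (5), and $C_i(w)$ has $2d_i$ vertices. Let $A$ be in the family, and let $t=\max_j|x_j|/w_j$ be attained at $i$. Then

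$$|(Ax)_i|\ge t\lambda_iw_i-t(\lambda_iw_i-1)=t\ge\|x\|_\infty/\|w\|_\infty .$$

So the family is regular with constant at most $\|w\|_\infty$. Part (i) gives equality.

(iii) Assume equality, and take $u$ as in (i). At an index where $w$ is largest, $u_i=w_i$. Whenever $u_i=w_i$, (5) and (6) give $\gamma_i(u)\le\gamma_i(w)$, and hence $u_j=w_j$ for all $j\in N_i$. Strong connectivity yields $u=w$. Equality of volumes now gives $L_i^*=C_i(w)$, for every order of symmetrization.

Fix $j\in N_i$ and use an order beginning with $j$. The largest $j$th coordinate on $L_i^*$ is $t=(\lambda_iw_i-1)/w_j$. The later steps preserve the range of this coordinate, so $t$ is also its maximum on $S_jL_i$. Thus $y'-y''=2te_j$ for some $y',y''\in L_i$. By symmetry and convexity, $\pm te_j\in L_i$. Therefore $C_i(w)\subseteq L_i$, and equal volumes force equality. □

Symmetry about an arbitrary matrix gives a determinant inequality.

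**Corollary 1** *Let $M$ have the row W-property, and let each row hull be symmetric about the corresponding row of a matrix $A$. If $\rho_i\ge0$ are the $n$-dimensional volume radii of the hulls, then*

$$\prod_{i=1}^n\Big(\rho_i+\frac1{\alpha_\infty(M)}\Big)\le|\det A|.$$

*Equality holds for $A=\operatorname{diag}(\rho_i+\delta)$ and $P_i=A_{i\cdot}+\rho_iU$, for every $\delta>0$.*

*Proof* For $0<\varepsilon<1/\alpha_\infty(M)$, the family $\prod(P_i+\varepsilon U)$ is regular. Multiply it on the right by $A^{-1}$. The result satisfies (4) with $\Lambda=I$ and $N_i=N$. By the Brunn–Minkowski inequality [19], its radii satisfy $\rho_i'\ge(\rho_i+\varepsilon)|\det A|^{-1/n}$.

Theorem 2 gives $w>0$ with $w_i>\rho_i'\,\mathrm{GM}(w)$, so $\prod\rho_i'<1$. Let $\varepsilon\to1/\alpha_\infty(M)$. In the stated example every row has dominance margin at least $\delta$. Its constant is therefore at most $1/\delta$, which forces equality. □

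We now distinguish one row.

**Theorem 3** *Let $M$ have the row W-property and unit diagonal entries. Suppose that each $P_i$ is symmetric about $e_i$ and has $m$-dimensional volume radius $\rho_i>0$. Put $a=\rho_1$ and $b=(\rho_2\cdots\rho_n)^{1/m}$. Then $ab^m<1$, and the equation*

$$\delta+b(a+\delta)^{1/m}=1$$

*has a unique positive root. With $\omega=a+\delta$,*

$$\alpha_\infty(M)\ge\frac{\max\{1,\omega\}}{\delta}. \tag{7}$$

*Equality holds exactly when $[M]$ is the family $\mathcal E$ of matrices with unit diagonal and*

$$r_1(A)\le a,\qquad \omega|a_{j1}|+\sum_{l\ne1,j}|a_{jl}|\le1-\delta\quad(j\ne1).$$

*The family $\mathcal E$ is generated by $2m$ DZ blocks in $\mathcal D(\omega)$. The maximum of the DZ estimate (2) over $\mathcal E$ equals the right side of (7).*

*Proof* Apply Theorem 2 with $\Lambda=I$ and $N_i=N\setminus\{i\}$. Put $v=\gamma_1(w)$, so that $w_1=1+av$. Taking the geometric mean of the other equations in (5) and using (3) gives

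$$v\ge1+b\,w_1^{1/m}v^{1-1/m},$$

with equality only if $w_2=\dots=w_n$. Thus $\phi(1/v)\le1$, where $\phi(t)=t+b(a+t)^{1/m}$ is strictly increasing. It follows that $ab^m<1$, that $\delta$ exists, and that $v\ge1/\delta$. Hence

$$\alpha_\infty(M)\ge\|w\|_\infty\ge\max\{v,1+av\}\ge\max\{1,\omega\}/\delta.$$

Equality forces $v=1/\delta$ and then $w=(\omega,1,\dots,1)^T/\delta$. For this $w$, the sets $C_i(w)$ define $\mathcal E$ and have radii $a,b,\dots,b$. Parts (ii) and (iii) of Theorem 2 settle the equality case. The inclusion $\mathcal E\subset\mathcal D(\omega)$ follows from the definitions.

For $A\in\mathcal E$ and $j\ne1$, write $c=|a_{j1}|$, $s=s_j(A)$ and $r=r_1(A)$. Then $s-cr\ge\delta+\omega c-ac=\delta(1+c)$, and so

$$\frac{1+c}{s-cr}\le\frac1\delta,\qquad \frac{s+r}{s-cr}=1+\frac{r(1+c)}{s-cr}\le\frac\omega\delta .$$

Thus (2) never exceeds the right side of (7) on $\mathcal E$. By Theorem 1, its maximum cannot be smaller. □

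Two examples show how the bounds can be evaluated from the entries.

*Example 1* Let $M=(I\pm X_1,\dots,I\pm X_m)$ have the row W-property, where the $X_l$ have zero diagonal. Let $D_i$ be the determinant formed by the $i$th rows of $X_1,\dots,X_m$ with column $i$ deleted, and assume that all $D_i\ne0$. Then $\rho_i^m=|D_i|$. Applying (3) to all equations in (5) gives

$$|D_1\cdots D_n|<1,\qquad \alpha_\infty(M)\ge\frac1{1-|D_1\cdots D_n|^{1/(nm)}}.$$

*Example 2* In Example 1, take $n=3$, $|D_1|=49/4$ and $|D_2D_3|=1/256$. Then $a=7/2$, $b=1/4$, $\delta=1/2$ and $\omega=4$. Every such $M$ has $\alpha_\infty(M)\ge8$. Equality holds for

$$X_1=\begin{bmatrix}0&7/2&0\\0&0&1/2\\1/8&0&0\end{bmatrix},\qquad X_2=\begin{bmatrix}0&0&7/2\\1/8&0&0\\0&1/2&0\end{bmatrix}.$$

These four blocks are *DZ* but not SDD. The entrywise maximum of $X_1$ and $X_2$ has spectral radius $(1+\sqrt{15})/4>1$. The optimal family therefore lies outside the scope of both computable estimates in [3, Theorems 4.3 and 4.4].

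## 4 A lower bound attained by Dashnic–Zusmanovich-B matrices

In this section $n\ge3$. The B-type estimates in [5, 6] rest on the inequality

$$\|(B+ce^T)^{-1}\|_\infty\le(n-1)\|B^{-1}\|_\infty,$$

which holds for a nonsingular M-matrix $B$ and every $c\ge0$. The quantity that this argument bounds is therefore

$$\alpha^+(M)=\sup\{\|(A+ce^T)^{-1}\|_\infty:\ A\in[M],\ c\ge0\}.$$

We set $\alpha^+(M)=\infty$ if a singular matrix occurs. When finite, $\alpha^+(M)$ is the limit, as $s\to\infty$, of the error constants obtained by adjoining the blocks $M_l+see^T$ to $M$.

Since shifts along $e$ are free, we measure the hulls after projection. Let $\pi$ be the orthogonal projection onto $H=e^\perp$, and put

$$Q_i=\pi P_i,\qquad \Delta=\operatorname{conv}\{e_1,\dots,e_n\},\qquad \theta_i=\Big(\frac{\operatorname{vol}_mQ_i}{\operatorname{vol}_m\Delta}\Big)^{1/m}.$$

The blocks and their $B^+$ parts have the same sets $Q_i$. We call $M$ *centered at* $\Lambda=\operatorname{diag}(\lambda_i)$, where all $\lambda_i>0$, if each $Q_i$ has positive volume and centroid $\lambda_i\pi e_i$. No symmetry, sign pattern or dominance is assumed.

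**Proposition 3** *Suppose that $\alpha^+(M)<\infty$, and put $\delta=1/\alpha^+(M)$. For each $j$ there is $v_j\in H$ with $\|v_j\|_\infty=1$ and*

$$\langle y,v_j\rangle\le-\delta\qquad(y\in P_i,\ i\ne j). \tag{8}$$

*Proof* Fix $0<\varepsilon<\delta$, and let $K$ be the convex hull of the sets $\pi(P_i+\varepsilon U)$, $i\ne j$. Suppose that $0\in K$. Then there are $y^i\in P_i$ and $z^i\in\varepsilon U$ such that the $m$ vectors $\pi(y^i+z^i)$, $i\ne j$, are linearly dependent. Some $x\in H$ with $\|x\|_\infty=1$ is orthogonal to all of them. Hence $|\langle y^i,x\rangle|\le\varepsilon$ for $i\ne j$.

Choose any $y^j\in P_j$, let $A$ have rows $y^1,\dots,y^n$, and put

$$A_s=A+se_je^T,\qquad x_s=x-\frac{\langle y^j,x\rangle}{ns}\,e .$$

As $s\to\infty$, we have $x_s\to x$ and $(A_sx_s)_j=\langle y^j,x_s-x\rangle\to0$. So $\limsup\|A_sx_s\|_\infty\le\varepsilon$. This contradicts $\|A_sx_s\|_\infty\ge\delta\|x_s\|_\infty$.

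Thus $0\notin K$, and separation gives $v\in H$ with $\|v\|_\infty=1$ that is negative on $K$. This means that $\langle y,v\rangle+\varepsilon<0$ for $y\in P_i$, $i\ne j$. Let $\varepsilon\to\delta$ and pass to a convergent subsequence. □

**Proposition 4** *A convex body in $\mathbb R^m_+$ with centroid $\mu$ has volume at most $n^m\mu_1\cdots\mu_m/m!$. Equality holds exactly for the simplex $\{z\ge0:\sum z_j/\mu_j\le n\}$.*

*Proof* Rescale so that all $\mu_j=1$, and write the volume as $t^m/m!$. Among convex bodies of this volume in $\mathbb R_+^m$, the mean of $\sum z_j$ is minimized only by the sublevel set $\{z\ge0:\sum z_j\le t\}$. There the mean is $tm/n$, while on the given body it is $m$. Hence $t\le n$, with equality as stated. □

For a nonnegative matrix $G$ with zero diagonal, define

$$\tau_i(G)=\sum_T\prod_{(j\to l)\in T}g_{jl},$$

where $T$ runs over the spanning trees on $N$ directed toward $i$. This polynomial is linear in each row $j\ne i$. If $G$ is row stochastic, the matrix-tree theorem [20] identifies it with the minor of $I-G$ obtained by deleting row and column $i$.

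Given positive $\lambda_i$ and $\theta_i$, call $(G,\delta)$ *admissible* if $G$ is row stochastic with zero diagonal, $0<\delta<\lambda_ig_{ji}$ for all $j\ne i$, and

$$\theta_i^m\,\tau_i(G)\le n^{m-1}\prod_{j\ne i}(\lambda_ig_{ji}-\delta),\qquad i\in N. \tag{9}$$

**Theorem 4** (i) *If $M$ is centered at $\Lambda$ with radii $\theta_i$, and $\alpha^+(M)<\infty$, then $(G,1/\alpha^+(M))$ is admissible for some $G$.*

(ii) *If $(G,\delta)$ is admissible, then some $M$ with $n$ blocks is centered at $\Lambda$, has radii $\theta_i$, and satisfies $\alpha^+(M)\le1/\delta$.*

*Proof* (i) Take $\delta$ and $v_j$ from Proposition 3. Since $v_j\in H$, inequality (8) also holds on $Q_i$. At the centroid it gives $(v_j)_i<0$ for $i\ne j$. The entries of $v_j$ sum to zero and $\|v_j\|_\infty=1$, so $(v_j)_j=1$. Thus the $v_j$ are the rows of $I-G$, where $G$ is row stochastic with zero diagonal and positive off-diagonal entries. In particular, $\tau_i(G)>0$.

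For fixed $i$, use the affine coordinates

$$z_j=-\langle y,v_j\rangle-\delta,\qquad j\ne i, \tag{10}$$

on $H$. The simplex with vertices $0$ and $\pi e_l$, $l\ne i$, has volume $\operatorname{vol}_m(\Delta)/n$, and its image has volume $\tau_i(G)/m!$. So the image of $Q_i$ has volume $n\theta_i^m\tau_i(G)/m!$.

This image lies in $\mathbb R_+^m$. Its centroid has coordinates $\mu_j=\lambda_ig_{ji}-\delta$, which are positive because the centroid is an interior point. Proposition 4 gives (9).

(ii) Let $v_j$ be the rows of $I-G$. In the coordinates (10), take the simplex of Proposition 4 with $\mu_j=\lambda_ig_{ji}-\delta$. By (9), it can be shrunk about its centroid, if necessary, to a simplex $Q_i$ of radius $\theta_i$.

Fix any $u>0$ with $\|u\|_\infty=1$. Add a multiple of $e$ to each vertex of $Q_i$ so that its inner product with $u$ is at least $\delta$. Use these $n$ vectors as the $i$th rows of the blocks. Then (8) holds.

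Let $x\in\mathbb R^n$, with its sign chosen so that $e^Tx\ge0$. Since $G$ is irreducible, the $v_j$ span $H$ and satisfy a linear relation with positive coefficients. We can therefore write

$$x=su-\sum_jt_jv_j,\qquad s\ge0,\quad t_j\ge0,$$

with $t_i=0$ for some $i$. For all $A\in[M]$ and $c\ge0$,

$$\big((A+ce^T)x\big)_i\ge\delta\Big(s+\sum_jt_j\Big)\ge\delta\|x\|_\infty .$$

Hence $\alpha^+(M)\le1/\delta$. □

With one distinguished row, the optimization over $G$ reduces to two equations. For $0<\xi<1$, put $\eta=(1-\xi)/(m-1)$. On the domain $0<\delta<\min\{\xi,\eta\}$, define

$$F_1(\xi,\delta)=\Big(\frac n{1+\eta}\Big)^{m-1}\frac{(\xi-\delta)^m}{\xi},\qquad F_2(\xi,\delta)=(1-m\delta)\Big(\frac{n(\eta-\delta)}{1+\eta}\Big)^{m-1}.$$

**Theorem 5** *Let $M$ be centered at $I$, with $\alpha^+(M)<\infty$.*

(i) *The mean $\bar\theta=(\theta_1\cdots\theta_n)^{1/n}$ is less than $1$, and*

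$$\alpha^+(M)\ge\frac{n-1}{1-\bar\theta}. \tag{11}$$

(ii) *Put $a=\theta_1$ and $b=(\theta_2\cdots\theta_n)^{1/m}$. The system*

$$F_1(\xi,\delta)=a^m,\qquad F_2(\xi,\delta)=b^m \tag{12}$$

*has exactly one solution in the above domain, and $\alpha^+(M)\ge1/\delta$.*

(iii) *The value $1/\delta$ is attained by $n$ DZ-B blocks centered at $I$, with radii $a,b,\dots,b$ and with $B^+$ parts in $\mathcal D(\xi/\eta)$. Every $M$ giving equality in* (ii) *has the same projected hulls as these blocks. Its shifted blocks $M_l+see^T$ are DZ-B matrices for all large $s$.*

*Proof* Put $\varepsilon=1/\alpha^+(M)$, and take the admissible pair $(G,\varepsilon)$ constructed in Theorem 4(i). We first average it over a group $\Gamma$ of permutations of $N$.

Let $\tilde g_{jl}$ and $\tilde\theta_i$ be the geometric means of $g_{\sigma(j)\sigma(l)}$ and $\theta_{\sigma(i)}$ over $\sigma\in\Gamma$. By the arithmetic–geometric mean inequality, the row sums $\kappa_j$ of $\tilde G$ are at most $1$. They all equal $1$ only if $G$ is invariant under $\Gamma$. Hölder's inequality for the tree sum, followed by (9) and (3), gives

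$$\begin{aligned}
\tilde\theta_i^m\tau_i(\tilde G)&\le \mathrm{GM}_\sigma\big(\theta_{\sigma(i)}^m\tau_{\sigma(i)}(G)\big)\\
&\le n^{m-1}\prod_{j\ne i}\mathrm{GM}_\sigma\big(g_{\sigma(j)\sigma(i)}-\varepsilon\big)\\
&\le n^{m-1}\prod_{j\ne i}(\tilde g_{ji}-\varepsilon)
\le n^{m-1}\prod_{j\ne i}(\tilde g_{ji}-\varepsilon\kappa_j).
\end{aligned} \tag{13}$$

Set $\hat g_{jl}=\tilde g_{jl}/\kappa_j$ and divide (13) by $\prod_{j\ne i}\kappa_j$. This shows that $(\hat G,\varepsilon)$ is admissible for the radii $\tilde\theta_i$. Moreover, $\hat G$ is invariant under $\Gamma$.

(i) Let $\Gamma$ contain all permutations. The off-diagonal entries of $\hat G$ are then $1/m$, and $\tau_i(\hat G)=n^{m-1}/m^m$. Inequality (9) becomes $\bar\theta\le1-m\varepsilon$, which is (11).

(ii) Let $\Gamma$ consist of the permutations fixing $1$. For some $\xi$, and all distinct $j,l\ne1$,

$$\hat g_{1j}=1/m,\qquad \hat g_{j1}=\xi,\qquad \hat g_{jl}=\eta. \tag{14}$$

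The principal minors of $I-\hat G$ are

$$\tau_1=\xi(1+\eta)^{m-1},\qquad \tau_j=(1+\eta)^{m-1}/m\quad(j\ne1).$$

Thus (9) reads

$$F_1(\xi,\varepsilon)\ge a^m,\qquad F_2(\xi,\varepsilon)\ge b^m. \tag{15}$$

Both functions decrease strictly in their second argument. In the first argument, $F_1$ increases strictly and $F_2$ decreases strictly.

The pairs satisfying (15) whose second coordinate is at least $\varepsilon$ form a nonempty compact set. Indeed, $F_1$ or $F_2$ vanishes when that coordinate reaches $\min\{\xi,\eta\}$. Choose a pair with the largest second coordinate. Both inequalities are equalities there: otherwise a small change of $\xi$ would make both strict, and the second coordinate could be increased. So (12) has a solution with $\delta\ge\varepsilon$.

If there were two solutions, they would have different values of $\xi$. The first equation would assign the larger $\delta$ to the larger $\xi$, and the second would assign it to the smaller $\xi$. Hence the solution is unique.

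(iii) Let $G$ be the matrix (14) belonging to the solution of (12), and put $w=(\xi/\eta,1,\dots,1)^T$. The rows of $I-G$ are

$$v_j=\frac{(e^Tw)e_j-w}{e^Tw-w_j}.$$

Apply Theorem 4(ii) with $u=w/\|w\|_\infty$. By part (ii) above, the resulting block matrix has $\alpha^+=1/\delta$.

Each of its $i$th rows $y$ satisfies $\langle y,w\rangle>0$ and $\langle y,v_j\rangle<0$ for $j\ne i$. Consequently,

$$(e^Tw)\max\{0,y_j:j\ne i\}<\langle y,w\rangle. \tag{16}$$

This says that $B^+w>0$ for every block. The off-diagonal entries of $B^+$ are nonpositive, so $B^+\in\mathcal D(\xi/\eta)$.

Now let $M$ be any block matrix giving equality in (ii), and return to its pair $(G,\varepsilon)$. Since $\varepsilon=\delta$, both inequalities in (15) are equalities. All steps in (13) are then equalities. Hence every $\kappa_j=1$, so $G=\hat G$, and equality holds in (9) for every $i$. The equality case of Proposition 4 determines each $Q_i$.

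Finally, adding $se$ to a row leaves its inner products with the $v_j$ unchanged. For large $s$ it makes the inner product with $w$ positive, and (16) applies. □

We close with one example for each of the two bounds.

*Example 3* Let $\Pi$ be the permutation matrix of an $n$-cycle, let $0<\theta<1$, and put $M_l=I-\theta\Pi^l$ for $l=0,\dots,n-1$. Then $P_i=e_i-\theta\Delta$, so $M$ is centered at $I$ with all radii equal to $\theta$.

Inequality (8) holds with $v_j=(ne_j-e)/m$ and $\delta=(1-\theta)/m$, and every row sum is at least $\delta$. The proof of Theorem 4(ii), with $u=e$, gives $\alpha^+(M)\le(n-1)/(1-\theta)$. Thus (11) is attained for every $n\ge3$ and every $\theta\in(0,1)$.

*Example 4* Let $n=3$, $a^2=27/32$ and $b=1/2$. The solution of (12) is $\xi=2/3$, $\delta=1/6$. Every block matrix centered at $I$ with these values of $a$ and $b$ therefore has $\alpha^+(M)\ge6$.

Equality is attained by

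$$M_0=\frac1{48}\begin{bmatrix}12&0&0\\0&18&-2\\0&-2&18\end{bmatrix},\quad
M_1=\frac1{48}\begin{bmatrix}39&-54&0\\-24&66&-2\\0&-20&36\end{bmatrix},\quad
M_2=\frac1{48}\begin{bmatrix}39&0&-54\\0&36&-20\\-24&-2&66\end{bmatrix}.$$

These blocks come from the construction in Theorem 5(iii), with $u=(1,\tfrac12,\tfrac12)^T$ and $M_lu=(\tfrac14,\tfrac16,\tfrac16)^T$. They and all their nonnegative row shifts are *DZ-B* matrices.

## 5 Conclusions

The two classes studied in [5] solve two extremal problems. Among problems with unit diagonals and row hulls symmetric about $I$, *DZ* blocks minimize the error constant when one volume and the product of the others are fixed. Among problems of order at least three centered at $I$, *DZ-B* blocks minimize the shift-uniform constant for the corresponding projected volumes. Within these settings, no other class of matrices can give a smaller constant at the same volumes.

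The bounds need hulls of positive volume. This requires at least $2\max_i d_i$ blocks in Theorem 2 and at least $n$ blocks in Section 4, so dense problems with few blocks are not covered. We also leave open whether the lower bound in Theorem 2 remains true when symmetry about $\lambda_ie_i$ is weakened to having centroid $\lambda_ie_i$.
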